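# Nearly Greedy Boosting: Minimax Rates from Vanishing Split Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting builds a regression function from trees whose splits are selected by looking at the residuals. For this kind of algorithm, it has been unknown whether early stopping can exploit more than one derivative of the target. We answer this question for stumps and additive models, in the regime of small learning rates. When splits are drawn from a softmax of their gains, boosting attains the minimax rate $n^{-2s/(2s+1)}$ for every integer smoothness $s\ge2$, without logarithmic loss, boundary conditions or independence of the covariates. This remains true when all splits are searched and the temperature of the softmax vanishes like a power of the sample size $n$. At temperature zero, on the other hand, the risk is at least of order $n^{-2/3}$ for every number of rounds, even for a linear target. A vanishing perturbation of the gains thus changes the exponent of the rate. The proof combines the convexity of softmax selection with a Lyapunov function that works at every temperature.

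**Keywords:** gradient boosting, regression stumps, early stopping, additive models, minimax rates, randomized splits

## 1 Introduction

### 1.1 Boosting and smoothness

Least squares boosting repeatedly fits a simple learner to the current residuals and adds a small multiple of the fit to the model [13]. A well-known explanation of its accuracy is due to Bühlmann and Yu [6]. They showed that boosting a smoothing spline of low order attains the minimax rate $n^{-2s/(2s+1)}$ for every higher smoothness $s$. Their argument needs a learner that is a fixed linear smoother.

In practice, the learner is a regression tree. A tree is discontinuous, and it depends nonlinearly on the residuals, since these determine the splits. The simplest tree is the stump, which has a single split, and boosting stumps yields an additive model. Even in this case, we know of no counterpart of the theorem of Bühlmann and Yu.

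### 1.2 Randomized split selection

The gain of a split is the decrease in training error that it brings about. The greedy rule takes a split of maximal gain. The softmax rule of Dombry and Duchamps [10] draws $K$ candidate splits and selects one with probability proportional to $\exp(\beta\cdot\text{gain})$. It includes three cases of interest:

- (i) For $\beta=0$, the splits are completely random.
- (ii) For $K=\infty$, it is the continuous version of maximizing the gains after adding Gumbel noise of size $1/\beta$. This models the *random strength* option of CatBoost [20].
- (iii) For $K=\beta=\infty$, it is the greedy rule.

For fixed $K$ and $\beta$, the resulting algorithm has a population limit [11] and Gaussian fluctuations around this limit [12]. These results concern bounded training times. A rate of convergence requires a training time that grows with $n$, and the admissible growth is left open in [11].

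### 1.3 Further outline

Throughout, the learning rate is at most $1/n$. We prove two results.

- (i) For every integer $s\ge2$, there is a $\gamma>0$ such that early-stopped softmax boosting of stumps has risk $O(n^{-2s/(2s+1)})$ on additive Sobolev classes of order $s$, uniformly in $1\le K\le\infty$ and $0\le\beta\le n^\gamma$ (Theorem 3 and Corollary 1).
- (ii) For $K=\infty$ and $n^4\le\beta\le\infty$, the risk for the target $f(x)=x$ is at least $cn^{-2/3}$, whatever the number of rounds (Theorem 4).

To our knowledge, (i) is the first rate faster than $n^{-2/3}$ on such classes for tree boosting with residual-dependent splits. The difficulty is that, for large $\beta$, the algorithm starts with a strongly nonlinear phase in which it is essentially greedy. A Grönwall argument loses a factor exponential in $\beta$ there, whereas we can afford only a polynomial one.

Section 2 defines the algorithm, and Section 3 describes how stumps act on additive functions. Section 4 treats the population dynamics, and Section 5 passes to finite samples. Section 6 contains the lower bound. Related work is discussed further in Section 7.

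## 2 Stumps and their selection

This section fixes the model and collects the properties of the softmax rule. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$. The following assumptions apply to the whole paper:

- (i) The law $\mu$ of $X$ has a positive density $p\in C^\infty([0,1]^d)$.
- (ii) The noise $\varepsilon$ is independent of $X$, and $\mathbf E e^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.
- (iii) $f(x)=\sum_{j=1}^df_j(x_j)$, with $\sum_j\|f_j\|_{H^s[0,1]}\le L$ for an integer $s\ge2$.

The empirical measure of the $X_i$ is $\mu_n$. The norms of $L^2(\mu)$ and $L^2(\mu_n)\cong\mathbb R^n$ are $\|\cdot\|$ and $\|\cdot\|_n$. Constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $d,p,s,L,\sigma$. Constants that appear as exponents of $1+\beta$ do not depend on $d,p,L,\sigma$.

**Definition 1.** A *split* is a pair $a=(j,u)\in\{1,\dots,d\}\times(0,1)$, and $\nu$ is the uniform probability measure on splits. With $A_a=\{x: x_j\le u\}$, let
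$$
v(a)=\mu(A_a)(1-\mu(A_a)),\qquad \psi_a=\frac{1_{A_a}-\mu(A_a)}{\sqrt{v(a)}} .
$$
The *stump transform* $Z$ and its adjoint are
$$
(Zr)(a)=\langle r,\psi_a\rangle,\qquad Z^*\theta=\int\theta(a)\psi_a\,\mathrm d\nu(a),
$$
and $T=Z^*Z$. A hat indicates that $\mu$ is replaced by $\mu_n$, with $\hat\psi_a=0$ if $\hat v(a)=0$.

**Remark 1.** The least squares stump of a centered $r$ at the split $a$ is $(Zr)(a)\psi_a$, and its gain is $(Zr)(a)^2$. We have $\|Zr\|_\infty\le\|r\|$ and $\|Z^*\theta\|\le\int|\theta|\,\mathrm d\nu$, and likewise with hats. The device of integrating against normalized random step functions and mapping back with the adjoint is also used in [9].

**Definition 2.** Let $z$ be a bounded measurable function on splits and $0\le\beta<\infty$. The *softmax rule* draws $a_1,\dots,a_K$ independently from $\nu$ and selects $a_k$ with probability proportional to $e^{\beta z(a_k)^2}$. The selected split has $\nu$-density $w[z]=h(\beta z^2)$, where
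$$
h(x)=\mathbf E\,\frac{Ke^x}{e^x+S},\qquad S=\sum_{k=2}^Ke^{\beta z(a_k)^2}.
$$
For $K=\infty$, we set $h(x)=e^x/\int e^{\beta z^2}\mathrm d\nu$. Finally, let
$$
b(r)=Z^*\big(w[Zr]\,Zr\big),\qquad N(r)=b(r)-Tr .
$$

**Definition 3.** *Softmax boosting* with learning rate $0<\eta\le1/n$ starts from the constant $F_0=\frac1n\sum_iY_i$. In round $k$, it computes the residuals $r_k=(Y_i-F_k(X_i))_{i\le n}$, draws a split $a_k$ with density $w[\hat Zr_k]$, and sets
$$
F_{k+1}=F_k+\eta U_k,\qquad U_k=(\hat Zr_k)(a_k)\,\hat\psi_{a_k}.
$$

The residuals remain centered, the conditional mean of $U_k$ is $\hat b(r_k)$, and
$$
\|r_{k+1}\|_n^2\le\|r_k\|_n^2-\eta\|U_k\|_n^2. \tag{1}
$$

**Proposition 1.** *Let $|z|,|y|\le M$, $w=w[z]$ and $D=\int wz^2\mathrm d\nu$. For every $K$, the following hold.*

- (i) $\int(w[z]z-w[y]y)(z-y)\,\mathrm d\nu\ge0$.
- (ii) $e^{-\beta M^2}\le w\le e^{\beta z^2}$, $\ \int z^2\mathrm d\nu\le D$ *and* $\int|w-1|\,\mathrm d\nu\le2\beta D$.
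- (iii) $\int|w[z]-w[y]|\,\mathrm d\nu\le2\beta\|z^2-y^2\|_\infty$, *and*
$$\int\big|(w[z]-1)z-(w[y]-1)y\big|\,\mathrm d\nu\le6\beta M^2\|z-y\|_\infty .$$
- (iv) $|h^{(i)}|\le C_ih$ *for all $i$, and* $w(a)\le 3/\nu\{a':\beta z(a')^2\ge\beta z(a)^2-1\}$.

*Proof.* The case $\beta=0$ is immediate, and the case $K=\infty$ follows by taking limits.

(i) The functional $z\mapsto\frac1{2\beta}\mathbf E\log\sum_ke^{\beta z(a_k)^2}$ is convex. Its derivative in the direction $y$ is $\int w[z]zy\,\mathrm d\nu$.

(ii) The first bounds follow from $K\le e^{\beta z^2}+S\le Ke^{\beta M^2}$. The second is Chebyshev's association inequality, as $h$ is nondecreasing and $\int w\,\mathrm d\nu=1$. For the third, we use $(w-1)_+\le w(1-e^{-\beta z^2})\le\beta wz^2$ and $\int|w-1|=2\int(w-1)_+$.

(iii) Changing the inputs of a softmax by at most $\delta$ changes its output by at most $2\delta$ in $\ell^1$. This gives the first bound. For the second, write the difference as $(w[z]-1)(z-y)+(w[z]-w[y])y$ and use (ii).

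(iv) Every derivative of the logistic function is bounded in absolute value by a multiple of that function, and $h$ is a positive mixture of its translates. Let $\nu_0$ be the measure of the stated set and $x=\beta z(a)^2$. Then $S\ge e^{x-1}B$, with $B$ binomial with parameters $K-1$ and $\nu_0$. It remains to use $\mathbf E(1+B)^{-1}\le1/(K\nu_0)$. ∎

By (i), the maps $b$ and $\hat b$ are monotone operators [3]: for instance, $\langle\hat b(r)-\hat b(r'),r-r'\rangle_n\ge0$. By (iii), they are locally Lipschitz.

## 3 The stump transform of additive functions

We now express $b$ in coordinates and show that the linear flow $e^{-tT}$ removes smooth functions quickly.

Let $\mathcal H\subset L^2(\mu)$ consist of the functions $e=\sum_je_j(x_j)$ with $\mathbf Ee_j(X_j)=0$. Write $|e|_k^2=\sum_j\|e_j\|_{H^k[0,1]}^2$. Variances under $\mu$ and under the Lebesgue measure are comparable, and the latter are additive over the coordinates. Hence $\|e\|\asymp|e|_0$.

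Let $p_j$ be the density of $X_j$ and $v_j(u)=v(j,u)$. The function $v_j$ is $u(1-u)$ times a smooth positive function. For $e\in\mathcal H$, define
$$
\rho_j(u)=\mathbf E[e(X)\mid X_j=u],\qquad R_j(u)=\int_0^u\rho_jp_j,\qquad q_j=R_j/v_j .
$$
Thus $q_j(u)$ is the difference between the two leaf means, and $z=Ze=R_j/\sqrt{v_j}$. Since $p$ is smooth,
$$
\rho_j=e_j+c_j,\qquad\|c_j\|_{C^k}\le C_k\|e\|. \tag{2}
$$
We have $R_j(u)/u=\int_0^1(\rho_jp_j)(\theta u)\,\mathrm d\theta$, and a similar formula holds at the other end because $R_j(1)=0$. Minkowski's inequality therefore gives the Hardy bounds
$$
\|q_j\|_{H^k}\le C_k|e|_k,\qquad\|q_j\|_{L^4}\lesssim\|\rho_j\|_{L^4}. \tag{3}
$$
Differentiation with respect to $u$ yields
$$
(Z^*\theta)_j'=-\frac{\theta(j,\cdot)}{d\sqrt{v_j}},\qquad b(e)_j'=-\frac{w[z]\,q_j}{d},\qquad (z^2)'=2p_j\rho_jq_j-v_j'q_j^2. \tag{4}
$$
An element of $\mathcal H$ is determined by the derivatives of its components. Hence, if $|e|_1<\infty$, then
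$$
e=Z^*\theta\ \text{ with }\ \|\theta\|_{L^2(\nu)}=\sqrt d\,\ell(e),\qquad\text{where }\ \ell(e)^2=\sum_j\int_0^1v_j\,(e_j')^2 . \tag{5}
$$
From now on, $\langle t\rangle=1+t$.

**Proposition 2.** *For every integer $k\ge0$ and $g\in\mathcal H$, we have $\|e^{-tT}g\|\le C_k\langle t\rangle^{-k/2}|g|_k$.*

*Proof.* Suppose that $|g|_{k+2}<\infty$ and put $\rho_j=-d\,(v_jg_j')'/p_j$. These functions are centered, since $v_j$ vanishes at $0$ and $1$. Let $e\in\mathcal H$ be the Riesz representer of the functional $\tilde g\mapsto\sum_j\int\rho_j\tilde g_jp_j$. Then $\mathbf E[e(X)\mid X_j]=\rho_j(X_j)$ and $\|e\|\lesssim|g|_2$. Eq. (2) gives $|e|_k\le C_k|g|_{k+2}$, and Eq. (4) gives $Te=g$.

By iteration and Eq. (5), a function with $|g|_k\le1$ equals $T^{k/2}e$ for even $k$ and $T^{(k-1)/2}Z^*\theta$ for odd $k$, with $e$ or $\theta$ of norm at most $C_k$. The claim follows from the spectral theorem. ∎

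**Example 1.** For $d=1$ and uniform $\mu$, the inverse of $T$ is the Legendre operator $g\mapsto-(u(1-u)g')'$, familiar from the Anderson–Darling statistic [1]. Its coefficient vanishes at the endpoints, which is why Proposition 2 needs no boundary conditions.

## 4 The population flow

In this section, we study boosting with infinitely many observations and an infinitesimal learning rate.

**Definition 4.** The *population residual* $e_t\in\mathcal H$ is the solution of
$$
\partial_te_t=-b(e_t),\qquad e_0=f-\mathbf Ef(X).
$$
We write $z_t=Ze_t$, $w_t=w[z_t]$ and $D_t=\int w_tz_t^2\,\mathrm d\nu$.

Since $\partial_t\|e_t\|^2=-2D_t$, the solution exists for all $t\ge0$. Our first decay bound does not depend on $K$ or $\beta$ at all.

**Theorem 1.** *For all $t\ge0$, we have $\ell(e_t)\le C$, $\ \|e_t\|^2\le C/\langle t\rangle$ and $\|w_t\|_\infty\le C(1+\beta)^2$.*

*Proof.* By Eqs. (3) and (4) and Proposition 1(ii), the map $t\mapsto e_t$ is Lipschitz in the norm $|\cdot|_1$. Dropping the index $t$, we have for almost every $t$
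$$
\partial_t\ell^2=\frac2d\sum_j\int_0^1e_j'\,wR_j\,\mathrm du=\frac2d\sum_j\int_0^1(\rho_j'-c_j')\,wR_j\,\mathrm du .
$$
We claim that the terms with $\rho_j'$ are nonpositive. Change the variable to $y=\int_0^up_j$ and put $\omega=\sqrt{y(1-y)}$. Then $R_j=\omega z$ and $\rho_j=\partial_y(\omega z)$. Moreover, $wR_j=\omega\varphi(z)$, where $\varphi(z)=zh(\beta z^2)$ is odd and nondecreasing. With primes now denoting derivatives in $y$,
$$
\int(\omega z)''\omega\varphi(z)=\int(\omega^2z')'\varphi(z)+\int\omega\omega''z\varphi(z)=-\int\omega^2\varphi'(z)(z')^2+\int\omega\omega''z\varphi(z).
$$
The boundary terms vanish, because $\rho_j$ is bounded, so that $z$ and $\omega^2z'$ are $O(\omega)$. Both terms on the right are nonpositive, as $\omega$ is concave. This proves the claim.

By Eq. (2), it follows that $\partial_t\ell^2\lesssim\|e\|\int w|z|\,\mathrm d\nu\le\|e\|\sqrt D$. On the other hand, Eq. (5) and Proposition 1(ii) give
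$$
\|e\|^2=\int\theta z\,\mathrm d\nu\le\sqrt d\,\ell\sqrt D. \tag{6}
$$
As long as $e\ne0$, we therefore have $\partial_t\ell\le CD/\|e\|=-C\,\partial_t\|e\|$. Hence $\ell(e_t)\le\ell(e_0)+C\|e_0\|$. Eq. (6) now yields $\partial_t\|e\|^2\le-c\|e\|^4$, which proves the second bound.

Finally, the bound on $\ell$ and the Cauchy–Schwarz inequality give $e_j(u)^2\lesssim\log\frac1{u(1-u)}$. Thus $\rho_j$ and $q_j$ are bounded in $L^4$. By Eq. (4), the derivative of $z^2$ in $u$ is bounded in $L^2$. Consequently, $\beta z^2$ varies by at most $1$ on intervals of length $c(1+\beta)^{-2}$, and Proposition 1(iv) gives the third bound. ∎

**Remark 2.** Playing a strong norm against the dissipation, as in Eq. (6), is a classical technique for greedy algorithms [8]. There, the strong norm is allowed to grow. Here, the concavity of $\omega$ keeps it bounded.

Next, we control higher derivatives. We write $A\lesssim_\beta B$ if $A\le C(1+\beta)^CB$.

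**Proposition 3.** *Suppose that $\|e_t\|\lesssim_\beta\langle t\rangle^{-\alpha}$, with $0\le\alpha\le s/2$. Then, for $0\le k\le s$,*
$$
|e_t|_k\lesssim_\beta\langle t\rangle^{k-\alpha},\qquad\|\partial_u^k(w_t-1)\|_\infty\lesssim_\beta\langle t\rangle^{k-2\alpha}.
$$

*Proof.* We first show that the bounds on $e_t$ up to order $k$ imply those on $w_t$ up to order $k$. At order zero, we have $|w_t-1|\lesssim_\beta\|e_t\|^2$. This follows from Proposition 1(ii) if $\beta\|e_t\|^2\le1$, and from Theorem 1 otherwise.

For higher orders, use $\|g\|_\infty^2\lesssim\|g\|_{L^2}\|g\|_{H^1}$ and Eqs. (2) and (3). The derivatives of $\rho_j$ and $q_j$ of order $i\le k-1$ are then uniformly $\lesssim_\beta\langle t\rangle^{i+1/2-\alpha}$. By Eq. (4), $\|\partial_u^i(z_t^2)\|_\infty\lesssim_\beta\langle t\rangle^{i-2\alpha}$ for $1\le i\le k$. The chain rule gives the same bound for $w_t=h(\beta z_t^2)$, because $|h^{(i)}(\beta z_t^2)|\le C_iw_t\lesssim_\beta1$.

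We turn to the bounds on $e_t$. By Eqs. (3) and (4),
$$
|b(e_t)|_{k+1}\lesssim\sum_{i=0}^k\|\partial_u^iw_t\|_\infty\,|e_t|_{k-i}. \tag{7}
$$
Since $b$ gains one derivative, integration in time and induction on $k$ prove the proposition for $\alpha=0$. In particular, $\|\partial_u^iw_t\|_\infty\lesssim_\beta\langle t\rangle^i$.

For general $\alpha$, fix $t_1$ and let $A=\sup_{t\le t_1}\langle t\rangle^{\alpha-s}|e_t|_s$, which is finite. Interpolation between $|\cdot|_0$ and $|\cdot|_s$ gives
$$|e_t|_k\lesssim_\beta(1+A)^{k/s}\langle t\rangle^{k-\alpha},\qquad t\le t_1 .$$
Inserting this in Eq. (7) with $k=s-1$ and integrating, we obtain $A\lesssim_\beta(1+A)^{1-1/s}$. Hence $A\lesssim_\beta1$, uniformly in $t_1$. ∎

The next theorem shows that the nonlinear phase affects only a lower-order term.

**Theorem 2.** *For all $t\ge0$,*
$$
\|e_t\|\le C\langle t\rangle^{-s/2}+C(1+\beta)^C\langle t\rangle^{-s/2-1/8}.
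$$

*Proof.* We may assume $t\ge4$. By Duhamel's formula,
$$
e_t=e^{-tT}e_0-I_t,\qquad I_t=\int_0^te^{-(t-t')T}N(e_{t'})\,\mathrm dt' .
$$
The first term has norm at most $C\langle t\rangle^{-s/2}$ by Proposition 2. Suppose that $\|e_t\|\lesssim_\beta\langle t\rangle^{-\alpha}$ for some $\frac12\le\alpha\le\frac s2$. Theorem 1 provides this for $\alpha=\frac12$.

We bound $N$ in two ways. Since $N(e_t)_j'=-(w_t-1)q_j/d$, Proposition 3 gives
$$|N(e_t)|_{s+1}\lesssim_\beta\langle t\rangle^{s-3\alpha}.$$
Moreover, by Proposition 1(ii),
$$
\|N(e_t)\|\le2\beta D_t\|e_t\|=-\tfrac23\beta\,\partial_t\|e_t\|^3 .
$$
We use the first bound and Proposition 2 for $t'\le\sqrt t$, and the second bound for $t'>\sqrt t$. This yields
$$
\|I_t\|\lesssim_\beta t^{-(s+1)/2}\int_0^{\sqrt t}\langle t'\rangle^{s-3\alpha}\mathrm dt'+t^{-3\alpha/2}\lesssim t^{-\min(s+1,\,3\alpha)/2}\log t\lesssim t^{-\alpha-1/8}.
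$$
We may thus replace $\alpha$ by $\min(\frac s2,\alpha+\frac18)$. After finitely many repetitions, we reach $\alpha=\frac s2$, and the last display proves the theorem. ∎

As $s\ge2$, Theorem 2 and Proposition 3 imply
$$
\|e_t\|\lesssim_\beta\langle t\rangle^{-1},\qquad\|e_t\|_\infty\lesssim_\beta1. \tag{8}
$$

## 5 Finite samples

We now show that the residuals of the algorithm stay close to the path
$$
\tilde r_t=\Pi(e_t+\xi_t),\qquad\xi_t=e^{-t\hat T}\varepsilon .
$$
Here $\varepsilon\in\mathbb R^n$ is the noise vector, $e_t$ is evaluated on the sample, and $\Pi$ subtracts the sample mean. The signal thus follows the nonlinear population flow, while the noise follows a linear one.

All times in this section are at most $\sqrt n$. For a random variable $V$ and a number $x$, we write $V\preccurlyeq x$ if
$$(\mathbf E|V|^\kappa)^{1/\kappa}\le C_\kappa((1+\beta)\log n)^{C_\kappa}\,x\qquad\text{for every }\kappa\ge2 .$$
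Such bounds can be added, multiplied and integrated in time, by the inequalities of Minkowski and Hölder.

**Proposition 4.** *We have $\|e_t\|_n\preccurlyeq\langle t\rangle^{-1}$ and $\|\hat Z\xi_t\|_\infty\preccurlyeq n^{-1/2}$. Moreover,*
$$
\|(\hat Ze_t)^2-z_t^2\|_\infty\preccurlyeq n^{-1/2},\qquad\|\partial_t\tilde r_t+\hat b(\tilde r_t)\|_n\preccurlyeq\langle t\rangle^{-1}n^{-1/2}.
$$

*Proof.* By Bernstein's inequality, $\|e_t\|_n\preccurlyeq\|e_t\|+\|e_t\|_\infty/\sqrt n$, so the first bound follows from Eq. (8). Given the design, $\hat Z\xi_t(a)=\langle\varepsilon,e^{-t\hat T}\hat\psi_a\rangle_n$ ranges over at most $dn$ sub-Gaussian variables with parameter $\sigma/\sqrt n$. This proves the second bound.

Let $R$ and $q$ belong to $e_t$ as in Section 3. Let $\hat R(a)=\langle e_t,\Pi1_{A_a}\rangle_n$ and $\hat q=\hat R/\hat v$, with $\hat q=0$ where $\hat v=0$. As differences of leaf means, $q$ and $\hat q$ are bounded by $2\|e_t\|_\infty$.

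The function $e_t$ is deterministic, and for each $j$ the sets $A_{(j,u)}$ are nested. Symmetrization and the inequalities of Doob and Khintchine therefore give
$$
\|\hat R-R\|_\infty\preccurlyeq\langle t\rangle^{-1}n^{-1/2},\qquad\|\hat v-v\|_\infty\preccurlyeq n^{-1/2}.
$$
The $i$-th spacing of the sample in a coordinate is $\preccurlyeq1/n$, and $\hat v=i(n-i)/n^2$ on it. Hence
$$
\Gamma:=\int_{\hat v>0}\hat v^{-1}\,\mathrm d\nu\preccurlyeq1 .
$$
We use the identities
$$
\hat R\hat q-Rq=(\hat R-R)(\hat q+q)-q\hat q\,(\hat v-v),\qquad\hat v(\hat q-q)=(\hat R-R)-q(\hat v-v).
$$
Since $Rq=z_t^2$ and $\hat R\hat q=(\hat Ze_t)^2$, the first identity proves the third bound.

For the last bound, write
$$
\partial_t\tilde r_t+\hat b(\tilde r_t)=\big[\hat N(e_t+\xi_t)-\hat N(e_t)\big]+\hat Z^*\big((w[\hat Ze_t]-w_t)\hat Ze_t\big)+\int w_t(\hat q-q)\,\Pi1_{A_a}\,\mathrm d\nu .
$$
By Proposition 1(iii) and the three bounds already proved, the first two terms have norm $\preccurlyeq\langle t\rangle^{-1}n^{-1/2}$. For the third term, note that $\|\Pi1_{A_a}\|_n=\sqrt{\hat v(a)}$. By the second identity, its norm is at most
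$$
\|w_t\|_\infty\sqrt\Gamma\,\big(\|\hat R-R\|_\infty+\|q\|_{L^2(\nu)}\|\hat v-v\|_\infty\big).
$$
This is $\preccurlyeq\langle t\rangle^{-1}n^{-1/2}$ by Theorem 1 and Eqs. (3) and (8). ∎

The path $\tilde r_t$ thus nearly solves the empirical equation. Monotonicity prevents the defect from being amplified.

**Proposition 5.** *The differences $x_k=r_k-\tilde r_{\eta k}$ satisfy $\|x_k\|_n\preccurlyeq n^{-1/2}$.*

*Proof.* We have $x_0=0$ and
$$
x_{k+1}=x_k-\eta\big(\hat b(r_k)-\hat b(\tilde r_{\eta k})\big)-\eta\big(U_k-\hat b(r_k)\big)+\delta_k,
$$
with $\delta_k=\tilde r_{\eta k}-\tilde r_{\eta(k+1)}-\eta\hat b(\tilde r_{\eta k})$. Both $\tilde r_t$ and $\partial_t\tilde r_t$ have norm $\preccurlyeq1$. Propositions 1(iii) and 4 therefore give $\|\delta_k\|_n\preccurlyeq\eta\langle\eta k\rangle^{-1}n^{-1/2}+\eta^2$. Since there are at most $\sqrt n/\eta$ rounds, $\sum_k\|\delta_k\|_n\preccurlyeq n^{-1/2}$.

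Let $y_k=\|\hat Z\tilde r_{\eta k}\|_\infty\preccurlyeq\langle\eta k\rangle^{-1}$. The vectors $U_k$, $\hat b(r_k)$ and $\hat b(\tilde r_{\eta k})$ all have norm at most $\|x_k\|_n+y_k$. By monotonicity,
$$
\big\|x_k-\eta\big(\hat b(r_k)-\hat b(\tilde r_{\eta k})\big)\big\|_n^2\le\|x_k\|_n^2+4\eta^2(\|x_k\|_n+y_k)^2 .
$$
Write $[V]=(\mathbf E\|V\|_n^\kappa)^{1/\kappa}$. If $\mathbf E[W\mid V]=0$, then $[V+W]^2\le[V]^2+(\kappa-1)[W]^2$. This is proved for scalars in [17], and it extends to vectors by pairing them with an independent Gaussian vector. We apply it with $W=-\eta(U_k-\hat b(r_k))$ and obtain
$$
[x_{k+1}]\le\big((1+C_\kappa\eta^2)[x_k]^2+C_\kappa\eta^2[y_k]^2\big)^{1/2}+[\delta_k].
$$
The sum of $\eta^2$ over all rounds is at most $1$. By induction,
$$[x_k]\le C'_\kappa\Big(\eta\big(\textstyle\sum_i[y_i]^2\big)^{1/2}+\sum_i[\delta_i]\Big)\preccurlyeq\sqrt\eta+n^{-1/2}.$$
As $\eta\le1/n$, the claim follows. ∎

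**Theorem 3.** *Let $n\ge3$, $1\le K\le\infty$, $0\le\beta<\infty$ and $0<\eta\le1/n$. If $\tau=\eta m$ satisfies $1\le\tau\le\sqrt n$, then*
$$
\mathbf E\|F_m-f\|^2\le C\Big(\tau^{-s}+\frac{\sqrt\tau}n\Big)+C\big((1+\beta)\log n\big)^C\Big(\tau^{-s-1/4}+\frac1n\Big).
$$

*Proof.* We bound the error on the sample, then the total variation of $F_m$, and finally combine the two.

*Error on the sample.* With $\bar\varepsilon$ the mean of the noise, we have on the sample
$$
F_m-f=\varepsilon-r_m=\bar\varepsilon+(I-e^{-\tau\hat T})\varepsilon-\Pi e_\tau-x_m .
$$
Here $\mathbf E\bar\varepsilon^2\le\sigma^2/n$ and $\mathbf E\|\Pi e_\tau\|_n^2\le\|e_\tau\|^2$. In view of Theorem 2 and Proposition 5, only the second term remains. Let $\lambda_i$ be the eigenvalues of $\hat T$. Given the design, the expected squared norm of this term is at most
$$
\frac{\sigma^2}n\sum_i\min(1,\tau\lambda_i)\le\frac{\sigma^2}n\Big(\dim\mathcal V+\tau\int\operatorname{dist}_n(\hat\psi_a,\mathcal V)^2\,\mathrm d\nu\Big)
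$$
for every subspace $\mathcal V$, by Ky Fan's principle.

Let $\mathcal V$ consist of the additive step functions with breakpoints $\sin^2(\pi i/2J)$, $0\le i\le J$. For $a=(j,u)$, let $u_-\le u$ be the nearest breakpoint and $B=\{u_-<x_j\le u\}$. Then $\mu(B)\lesssim\sqrt{v(a)}/J+J^{-2}$. The squared distance vanishes if $\hat v(a)=0$, and is otherwise at most $\min(1,\mu_n(B)/\hat v(a))$. Conditioning on $\mu_n(A_a)$ gives
$$
\mathbf E\Big[\frac{\mu_n(B)}{\hat v(a)};\ \hat v(a)>0\Big]=\frac{\mu(B)}{\mu(A_a)}\,\mathbf E\Big[\frac1{1-\mu_n(A_a)};\ \hat v(a)>0\Big]\le\frac{2\mu(B)}{v(a)} .
$$
The expected squared distance is thus $\lesssim1/(J\sqrt{v(a)})$, and $v^{-1/2}$ is integrable. With $J=\lceil\sqrt\tau\rceil$, the noise contributes $O(\sqrt\tau/n)$. Hence the claimed bound holds for $\mathbf E\|F_m-f\|_n^2$.

*Total variation.* Let $\mathrm{TV}$ denote the sum of the total variations of the additive components. Then $\mathrm{TV}(F_m)\le\eta\sum_kH_k$, where $H_k$ is the height of the jump of $U_k$. This height is $|\hat Zr_k(a_k)|/\sqrt{\hat v(a_k)}$ if $\hat v(a_k)>0$, in which case $\hat v(a_k)\ge1/(2n)$, and it is zero otherwise. Propositions 1(iii), 4 and 5 give
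$$
\|\hat Zr_k\|_\infty\preccurlyeq\langle\eta k\rangle^{-1},\qquad\int\big|w[\hat Zr_k]-w_{\eta k}\big|\,\mathrm d\nu\preccurlyeq n^{-1/2}.
$$
Given the data and the earlier rounds, the mean of $H_k$ is therefore at most
$$
\|\hat Zr_k\|_\infty\Big(\|w_{\eta k}\|_\infty\sqrt\Gamma+\sqrt{2n}\int\big|w[\hat Zr_k]-w_{\eta k}\big|\,\mathrm d\nu\Big)\preccurlyeq\langle\eta k\rangle^{-1}.
$$
The martingale part of $\eta\sum_kH_k$ has second moment at most $2n\eta^2\sum_k\mathbf E\|\hat Zr_k\|_\infty^2\preccurlyeq n\eta\le1$. We conclude that $\mathbf E\,\mathrm{TV}(F_m-f)^2\preccurlyeq1$.

*From the sample to the population.* Divide each coordinate into $J'=\lceil n/\log^2n\rceil$ equal bins. Additive step functions $g$ on these bins satisfy $\|g\|_\infty^2\lesssim J'\|g\|^2$. We apply the scalar and matrix Chernoff bounds [19]. Outside an event of probability $CJ'e^{-cn/J'}$, every bin has empirical mass $\lesssim1/J'$, and $\|g\|\le2\|g\|_n$ for all these $g$.

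In that case, replacing the components of an arbitrary additive function $g$ by one of their values on each bin changes $g$ by $\lesssim\mathrm{TV}(g)/\sqrt{J'}$ in both norms. Hence
$$
\|F_m-f\|\le2\|F_m-f\|_n+C\,\mathrm{TV}(F_m-f)\,\frac{\log n}{\sqrt n}.
$$
The exceptional event contributes $O(1/n)$ to the risk, because $\|F_m\|_\infty\le(1+\tau\sqrt n)\|Y\|_n$ by Eq. (1). ∎

**Corollary 1.** *There is a $\gamma=\gamma(s)>0$ with the following property. For all sufficiently large $n$, all $1\le K\le\infty$, $0\le\beta\le n^\gamma$ and $0<\eta\le1/n$, stopping after $m=\lceil n^{2/(2s+1)}/\eta\rceil$ rounds gives*
$$
\mathbf E\|F_m-f\|^2\le Cn^{-2s/(2s+1)} .
$$

*Proof.* The last bracket in Theorem 3 is smaller than the first by a factor of order $n^{1/(4s+2)}$. For small $\gamma$, this absorbs the power of $(1+\beta)\log n$. ∎

**Remark 3.** For Gaussian noise, no estimator has a better worst-case rate, even if $d=1$ [18]. If $\beta=n^{o(1)}$, then only the stopping time depends on $s$, so a single run passes through a rate-optimal estimator for every order of smoothness.

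## 6 The greedy limit

We now show that the randomization cannot be removed. In this section, $d=1$, $\mu$ is uniform, $f(x)=x$, the noise has a fixed law with positive variance, and $K=\infty$. We also allow $\beta=\infty$, meaning that the split is uniform among those of maximal gain. Constants may depend on the law of the noise.

Sort the observations by $X_i$. For $1\le i<n$, let $\hat\psi_i$ be the stump that separates the first $i$ points from the others. Put
$$z_i(r)=\langle r,\hat\psi_i\rangle_n,\qquad\lambda(r)=\max_i|z_i(r)|,\qquad\omega_i=\sqrt{\tfrac in\big(1-\tfrac in\big)} .$$
The $i$-th partial sum of a centered vector $r$ is $n\omega_iz_i(r)$.

The following description of the greedy path is a form of the known agreement of forward stagewise regression with the lasso for step functions [14]. We include its short proof.

**Proposition 6.** *From every centered $\bar r_0\in\mathbb R^n$ starts a piecewise smooth path $\bar r_t$, $t\ge0$, such that:*

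- (i) *$-\partial_t\bar r_t$ is a convex combination of the stumps $z_i(\bar r_t)\hat\psi_i$ of maximal gain;*
- (ii) *$\bar r_0-\bar r_t=\sum_i\theta_i\hat\psi_i$, where $\theta_i\ne0$ implies $z_i(\bar r_t)=\operatorname{sign}(\theta_i)\lambda(\bar r_t)$.*

*Proof.* We may assume $\bar r_0\ne0$. Let $\mathcal S$ be the current set of maximizers, and $\varsigma_i$ the sign of $z_i$ for $i\in\mathcal S$. Let $V$ interpolate linearly the values $\varsigma_i\omega_i$ on $\mathcal S$ and the value $0$ at $0$ and $n$. Let $g$ be the vector with partial sums $nV$.

The partial sums of $\hat\psi_i$ form a tent with its peak at $i$, so $g=\sum_{i\in\mathcal S}\alpha_i\varsigma_i\hat\psi_i$. Since $\omega$ is concave and $|V|=\omega$ at all nodes, $\varsigma_iV$ has a concave corner at $i$. Hence $\alpha_i\ge0$.

Move with velocity $-\lambda(\bar r_t)g/\sum_i\alpha_i$. As $z_i(g)=\varsigma_i$ on $\mathcal S$, the quantities $\varsigma_iz_i$, $i\in\mathcal S$, stay equal and positive. When a new index becomes a maximizer, add it to $\mathcal S$ and repeat. This happens at most $n$ times. ∎

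We apply this to the labels $y_i=i/n+\varepsilon_i$, that is, to $\bar r_0=\Pi y$. The resulting path is independent of the design. Its fitted values are $\bar F=y-\bar r_t$, and their errors are $\bar F_i-i/n=(\varepsilon-\bar r_t)_i$.

**Proposition 7.** *With probability tending to one, $\inf_{t\ge0}\|\varepsilon-\bar r_t\|_n^2\ge cn^{-2/3}$.*

*Proof.* Let $B=\lfloor n^{2/3}\rfloor$, and choose a maximal family of disjoint blocks $(i_0,i_0+B]$ with endpoints in $[n/4,3n/4]$. On a block, let $W(i)=\sum_{i_0<i'\le i}\varepsilon_{i'}$. We distinguish two kinds of blocks:

- (i) those with $|W(i_0+B)|>6\sqrt B$;
- (ii) those on which $W$ oscillates by less than $3\sqrt B$ and exceeds its chord by more than $\sqrt B$ throughout the middle third.

By Donsker's theorem, each kind has probability bounded away from zero. The blocks are independent, so with probability tending to one there are at least $cn^{1/3}$ of each kind.

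Fix $t$, and call a block *accurate* if the sum of $(\bar F_i-i/n)^2$ over it is at most $10^{-3}$. It suffices to show that one of the two kinds contains no accurate block. Let $P$ denote the partial sums of $\bar r_t$ and $\lambda=\lambda(\bar r_t)$, so that $|P|\le n\lambda\omega$. On an accurate block, the increments of $P$ and $W$ differ by at most $\sqrt B/30$. Also, $0.43\le\omega\le0.5$ on all blocks.

If $n\lambda\le5\sqrt B$, then the increments of $P$ are at most $5\sqrt B$ in absolute value. Hence no block of the first kind is accurate.

If $n\lambda>5\sqrt B$, suppose that a block of the second kind is accurate. By Proposition 6(ii), we have $P=n\lambda\omega$ where $\bar F$ drops and $P=-n\lambda\omega$ where it rises. If both happened on the block, $P$ would oscillate by more than $4\sqrt B$, which is impossible. Thus $\bar F$ is monotone on the block. If it is nonincreasing, its squared errors sum to at least $(B^3-B)/(12n^2)>10^{-3}$. So it is nondecreasing, and its partial sums $Q$ are convex.

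The partial sums $Q+P$ of $y$ lie above the convex function $Q-n\lambda\omega$ and touch it wherever $\bar F$ rises. At such a point, they therefore do not exceed their chord. On the middle third, however, they exceed their chord by more than $\sqrt B-B^2/(8n)>0$. Hence $\bar F$ is constant on the middle third, and its squared errors sum to at least $(1-o(1))/324>10^{-3}$. This is a contradiction. ∎

**Theorem 4.** *Let $n^4\le\beta\le\infty$ and $0<\eta\le1/n$. For all sufficiently large $n$,*
$$
\inf_{m\ge0}\mathbf E\|F_m-f\|^2\ge cn^{-2/3}.
$$
*Moreover, $\inf_m\|F_m-f\|_n^2\ge cn^{-2/3}$ with probability tending to one.*

*Proof.* We first compare the algorithm with the path $\bar r_t$. Let $G_k=\lambda(r_k)^2-\|U_k\|_n^2\ge0$ be the gain lost in round $k$, and let $\Delta_i=X_{i+1}-X_i$. Since $\int w\log w\,\mathrm d\nu\ge0$, the mean gain of the selected split is at least $\beta^{-1}\log\int e^{\beta(\hat Zr_k)^2}\mathrm d\nu$. The conditional mean of $G_k$ is therefore at most $\beta^{-1}\log(1/\min_i\Delta_i)$, and $G_k=0$ if $\beta=\infty$.

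Write $\bar U_t=-\partial_t\bar r_t$. The inequality $x(x-x')\ge(x^2-x'^2)/2$ and Proposition 6(i) give
$$
\langle r_k-\bar r_t,\,U_k-\bar U_t\rangle_n\ge\tfrac12\big(\|U_k\|_n^2-\lambda(\bar r_t)^2\big)+\tfrac12\big(\lambda(\bar r_t)^2-\lambda(r_k)^2\big)=-\tfrac12G_k .
$$
Let $r(t)$ interpolate the values $r(\eta k)=r_k$ linearly. For almost every $t\in(\eta k,\eta(k+1))$, it follows that
$$
\partial_t\|r(t)-\bar r_t\|_n^2\le G_k+3\eta\|U_k\|_n^2+\eta\|\bar U_t\|_n^2 .
$$
We integrate this up to round $k_0=\lceil n^3/\eta\rceil$. Using Eq. (1) and $\|\bar U_t\|_n^2\le\lambda(\bar r_t)^2=-\frac12\partial_t\|\bar r_t\|_n^2$, we obtain
$$
\max_{k\le k_0}\|r_k-\bar r_{\eta k}\|_n^2\le\frac1n\sum_i\Big(X_i-\frac in\Big)^2+\eta\sum_{k<k_0}G_k+3\eta\big(\|r_0\|_n^2+\|\bar r_0\|_n^2\big).
$$
The entries of $\bar r_t$ are bounded by $n\lambda(\bar r_t)$, so $\|\bar r_t\|_n\le e^{-t/n^2}\|\bar r_0\|_n$. As the norms of both residuals decrease, the distance at any later round is at most $\|r_{k_0}-\bar r_{\eta k_0}\|_n+2e^{-n}\|\bar r_0\|_n$.

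Let $\Xi=\sup_k\|r_k-\bar r_{\eta k}\|_n^2$. The random variables $n\max_i\Delta_i$ and $\log(1/\min_i\Delta_i)$ have $L^2$ norm $O(\log n)$, and $\sum_i(X_i-i/n)^2$ has bounded $L^2$ norm. Conditioning on the data and applying the Cauchy–Schwarz inequality, we find
$$
\mathbf E\big[(1+n\max_i\Delta_i)\,\Xi\big]\lesssim\frac{\log^2n}n. \tag{9}
$$
On the sample, $F_m-f=\varepsilon-r_m$. The second claim thus follows from Eq. (9) and Proposition 7.

For the first claim, condition on the data and on the spacings in which the splits fall. Each threshold is then uniform in its spacing. The conditional mean of $F_m-f$ is therefore the linear interpolant of its values on the sample. By Jensen's inequality,
$$
\mathbf E\|F_m-f\|^2\ge\frac16\,\mathbf E\sum_{i<n}\Delta_i\big((\varepsilon-r_m)_i^2+(\varepsilon-r_m)_{i+1}^2\big).
$$
By Eq. (9), replacing $r_m$ by $\bar r_{\eta m}$ costs a factor $2$ and a term $O(\log^2n/n)$. The vector $\varepsilon-\bar r_{\eta m}$ is independent of the spacings, which have mean $1/(n+1)$. Proposition 7 completes the proof. ∎

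**Example 2.** The target $f(x)=x$ satisfies our assumptions for every $s$. For every $\delta>0$, there is hence a $\gamma>0$ such that searching all splits at temperature $n^{-\gamma}$, with early stopping, gives risk $O(n^{-1+\delta})$. At temperature $n^{-4}$ or below, the same algorithm has risk at least $cn^{-2/3}$.

## 7 Connections with other tree ensembles

We first compare our results with the theory of boosting, and then with that of random forests.

### 7.1 Boosting with adaptive splits

General results on early-stopped greedy boosting, such as [21], measure the target by its $\ell^1$ norm in the dictionary of trees, which does not reflect higher smoothness. Ki and Guntuboyina [15] identify the function class behind the XGBoost objective. They prove the rate $n^{-2/3}$, up to logarithms, for the least squares estimator over this class. Their result allows interactions, but it concerns an exact minimizer rather than the boosting iterates.

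Ustimenko, Beliakov and Prokhorenkova [20] show that boosting with Gumbel-perturbed gains and model shrinkage approaches kernel ridge regression, for a fixed sample and sufficiently strong perturbations. The observation that the law of the splits becomes uniform as the residual gains vanish appears there. Theorem 3 adds statistical rates and allows weak perturbations.

Dombry and Duchamps [11] prove weak convergence of the population flow and conjecture strong convergence for $\beta>0$. For stumps, the potential in the proof of Proposition 1(i) is convex and even, so strong convergence follows from a theorem of Bruck [4]. Theorems 1 and 2 bound its speed under our assumptions.

### 7.2 Averages of random partitions

That averaging over unstable splits smooths a stump goes back to the analysis of bagging in [5], which also identifies the cube-root behaviour of a single greedy split. Forests with label-independent partitions can exploit up to two derivatives away from the boundary [2, 16]. An explicit jackknife correction extends this to all orders at interior points [7]. In Corollary 1, the partitions depend on the labels, no correction is applied, and the risk includes the boundary.

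## 8 Conclusion

We showed that gradient boosting with residual-dependent stumps is minimax optimal for additive models of every integer smoothness $s\ge2$, even if the randomization of the splits vanishes polynomially in $n$. Without randomization, it cannot improve on $n^{-2/3}$, even for a linear target. A weak perturbation hardly matters while the gains are large. It takes over once they are small, and the later rounds then repair the roughness left by the greedy phase.

Several questions remain open. We did not optimize $\gamma$, and we do not locate the transition between $\beta=n^\gamma$ and $\beta=n^4$. Both bounds assume a learning rate of at most $1/n$. Finally, the convex potential and the Lyapunov function that we use are specific to stumps, so deeper trees will require further ideas.
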